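\documentclass[pre,amsmath,amssymb,onecolumn]{revtex4}

\def\C{{\bf C}}
\def\M{{\bf M}}
\def\A{{\bf A}}
\def\I{{\bf I}}
\def\x{{\bf x}}
\def\y{{\bf y}}
\def\e{{\bf e}}
\def\R{{\mathbb R}}
\def\F{{\cal F}}
\def\T{{\dagger}}

\begin{document}

\title{Narrowest quadratic forms for non-centered Gaussian processes}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A quadratic form of a single random trajectory is a useful estimator only if its distribution is narrow. For discrete non-centered Gaussian processes, Grebenkov found the form that minimizes one even cumulant moment at fixed mean. We strengthen this result from one cumulant to the whole distribution. Given a positive or indefinite quadratic form and a target value $t>0$, we construct a form in an explicit two-parameter family that is at least as likely to fall in every interval containing $t$. When the mean is positive, the target can be chosen so that the mean is preserved. We also determine exactly which forms cannot be improved in this sense. Further results are sharp bounds for cumulant moments of all orders and a minimax version for a drift of unknown direction.
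\end{abstract}

\maketitle

\section{Introduction}

In single-particle tracking, physical parameters are often extracted from one recorded trajectory. The usual tools, such as the time averaged (TA) mean square displacement (MSD) and velocity auto-correlation function (VACF), are quadratic forms of the positions, and their fluctuations limit the accuracy of a measurement \cite{Qian91,Michalet12,Grebenkov11}. It is therefore natural to ask which quadratic forms have the narrowest distribution.

Let $\x\in\R^N$, $N\geq2$, be a Gaussian vector with mean $\x^0\neq0$ and positive definite covariance matrix $\C$, and let $\gamma=\x^{0,\T}\C^{-1}\x^0$. A real symmetric matrix $\M$ defines the form $\chi=\frac12\x^\T\M\x$, with cumulant moments $\kappa_m$. Grebenkov \cite{Grebenkov13} minimized $\kappa_m$ for one even $m$ at fixed mean $\kappa_1$. His optimal matrix is
\begin{equation}
\label{eq:Mab}
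\M_{a,b}=b\,\C^{-1}-\frac{b-a}{\gamma}\,(\C^{-1}\x^0)(\C^{-1}\x^0)^\T ,
\end{equation}
with $(a/b)^{m-1}=(1+\gamma)/(1+m\gamma)$.

A cumulant moment, however, does not determine how likely a measurement is to lie within a given tolerance. For a convex loss, one can reduce the optimization to the matrices (\ref{eq:Mab}) by averaging over the symmetries of the process and applying Jensen's inequality. This argument does not apply to the probability of missing an interval, which is not convex in $\M$.

Comparisons of whole distributions have been developed for \emph{centered} processes. Diaconis and Perlman \cite{Diaconis90} proved that the distribution function of a positive, unequally weighted sum of gamma variables crosses exactly once that of the equally weighted sum with the same mean. Yu \cite{Yu09} established a stronger comparison, the star order. These results rest on the independence of the length and the direction of a centered isotropic vector, which a drift destroys. Tail comparisons for centered forms were obtained in Refs.~\cite{Bock87,Szekely03,Roosta15,Hallman24}. Yu \cite{Yu17} showed that making the eigenvalues more uniform can produce several crossings, even without drift. For non-centered forms, Mathew and Nordstr\"om \cite{Mathew97} studied the usual stochastic order, which compares sizes rather than widths. We know of no earlier single-crossing theorem covering all non-centered forms.

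In this paper, we show that the matrices (\ref{eq:Mab}) suffice for optimality of the whole distribution, for every $N\geq2$ and every drift, with indefinite forms admitted as competitors. We identify exactly the members of the family that are needed. The proof deforms a given form in four steps, passing through distributions that need not belong to quadratic forms. We also extend the cumulant bound of Ref.~\cite{Grebenkov13} to the cases proposed at the end of that paper: odd orders for positive forms, skewness and kurtosis.

\section{Distribution of quadratic forms}

The vector $\y=\C^{-1/2}\x$ has unit covariance and mean $\sqrt\gamma\,\e$, where $\e$ is a unit vector. One has $\chi=\frac12\y^\T\A\y$ with $\A=\C^{1/2}\M\C^{1/2}$. Let $\lambda_1\geq\dots\geq\lambda_N$ be the eigenvalues of $\A$, and let $w_q$ be the squared components of $\sqrt\gamma\,\e$ in an orthonormal eigenbasis, so that $\sum_qw_q=\gamma$. With $u_c(s)=(1-cs)^{-1}$, Gaussian integration gives, for small $|s|$,
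\begin{equation}
\label{eq:Phi}
\Phi(s)\equiv\langle e^{s\chi}\rangle=\prod_{q=1}^N u_{\lambda_q}^{1/2}\exp\Bigl[\frac{w_q}{2}(u_{\lambda_q}-1)\Bigr].
\end{equation}
Hence $\chi$ has the law of $\sum_q\lambda_q[G_q+K_q(w_q)]$. Here $G$ is a gamma variable of shape $1/2$ and unit scale, and $K(w)$ is the sum of a Poisson number, of mean $w/2$, of unit exponential variables \cite{Siegel79}. Throughout, the variables in such sums are independent.

We will move the two kinds of terms separately, so we consider the more general sums
\begin{equation}
\label{eq:X}
X=\sum_i\nu_iG_i+\sum_j\mu_jK_j(w_j),
\end{equation}
with real \emph{scales} $\nu_i,\mu_j$ and \emph{weights} $w_j\geq0$. Let $S(z)=\Pr(X>z)$. For a list $J=(c_1,\dots,c_l)$ of real numbers, let $p_J$ be the density of $X+c_1E_1+\dots+c_lE_l$, where the $E_i$ are unit exponential variables. Thus $p$ is the density of $X$, $p_{aab}$ is that of $X+aE_1+aE_2+bE_3$, and an index $0$ has no effect. For positive functions on $(0,\infty)$, we write $f\prec g$ if $f/g$ is strictly decreasing. This relation is transitive and is preserved by positive linear combinations on either side.

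The following properties are proved in Appendices \ref{sec:analytic} and \ref{sec:logconcave}. In (P1) and (P3), at least one $\nu_i$ is assumed to be positive.

(P1) On $z>0$, each $p_J$ is positive, analytic in $z$ and smooth in the parameters, and
\begin{equation}
\label{eq:deriv}
\frac{\partial S}{\partial\nu_i}=\frac12\,p_{\nu_i},\qquad
\frac{\partial S}{\partial\mu_j}=\frac{w_j}{2}\,p_{\mu_j\mu_j},\qquad
\frac{\partial S}{\partial w_j}-\frac{\partial S}{\partial w_k}=\frac{\mu_j-\mu_k}{2}\,p_{\mu_j\mu_k}.
\end{equation}

(P2) If all scales lie in $[0,b]$ with $b>0$, then $p_b$ is log-concave. Also, any log-concave $p_J$ remains log-concave when indices are added to $J$.

(P3) If $a<b$, the list $Jab$ has a positive entry, and $p_{Jab}$ is log-concave, then $p_{Ja}\prec p_{Jb}$.

Expressing derivatives through added exponential variables is a known device for centered forms \cite{Szekely03,Roosta15}. The point of (P2) is that $p$ itself may even be bimodal, whereas one exponential variable of the \emph{largest} scale makes it log-concave.

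These properties will be used as follows. Fix $t>0$, and let a family of sums depend on two parameters $\xi,\zeta$, with $f=\partial_\xi S>0$ and $g=\partial_\zeta S>0$. Increase $\xi$ and decrease $\zeta$ so that $S(t)$ stays constant. Along this level curve,
\begin{equation}
\label{eq:flow}
\frac{dS(z)}{d\xi}=g(z)\biggl[\frac{f(z)}{g(z)}-\frac{f(t)}{g(t)}\biggr].
\end{equation}
If $f\prec g$, then $S(z)$ strictly increases for $0<z<t$ and strictly decreases for $z>t$. We call a deformation with this effect \emph{narrowing}. Holding a crossing point fixed while changing the coefficients is an idea used by Yu \cite{Yu17} for centered sums.

Our families will be continuous, and smooth except at finitely many values of $\xi$ and of $\zeta$. A level curve is continuous and strictly monotone, so it meets these values at finitely many points. Elsewhere Eq.~(\ref{eq:flow}) holds by the implicit function theorem, and the conclusion is unchanged.

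\section{Optimal quadratic forms}

We say that a form $\tilde\chi$ is \emph{narrower} than $\chi$ around $t>0$ if
\begin{equation}
\label{eq:order}
\tilde S(z)\geq S(z)\quad(z\leq t),\qquad \tilde S(z)\leq S(z)\quad(z\geq t).
\end{equation}
Every interval containing $t$ is then at least as probable for $\tilde\chi$ as for $\chi$. We say \emph{strictly narrower} if, in addition, the inequalities are strict for all positive $z\neq t$.

Let $\F$ be the set of matrices (\ref{eq:Mab}) with $0\leq a\leq b$ and $b>0$. For such a matrix, $\A=b\I-(b-a)\e\e^\T$, and the form $\chi_{a,b}$ has the law of
\begin{equation}
\label{eq:chiab}
b\,(G_1+\dots+G_{N-1})+a\,[G_N+K(\gamma)].
\end{equation}
Let $\F_t$ consist of the members of $\F$ with $a>0$ and
\begin{equation}
\label{eq:Ft}
\int_0^1(Nv^2-1)\,\omega_t(v)\,dv\geq0,\qquad
\omega_z(v)=(1-v^2)^{\frac{N-3}{2}}\,e^{-(1/a-1/b)zv^2}\cosh\bigl(v\sqrt{2\gamma z/a}\bigr).
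\end{equation}

\medskip\noindent{\bf Theorem.}
{\it (i) Let $t>0$. If $\M$ has a positive eigenvalue and $\M\notin\F_t$, then some matrix in $\F_t$ gives a strictly narrower form around $t$.

(ii) If $\M\in\F_t$, then no other symmetric matrix gives a narrower form around $t$.

(iii) If $\kappa_1>0$ and $\M\notin\F$, then there are $t>0$ and a matrix in $\F_t$ whose form has the same mean $\kappa_1$ and is strictly narrower around $t$.}
\medskip

A matrix without positive eigenvalues gives $\chi\leq0$ and is of no use for a positive target. Among the other matrices, the unimprovable ones are thus exactly those in $\F_t$. Part (iii) uses the same constraint as Ref.~\cite{Grebenkov13}: at fixed mean, both tails can be reduced everywhere, with a single crossing of the distribution functions.

To prove (i), we fix $t$ and put $\ell=\Pr(\chi>t)\in(0,1)$. All four steps below preserve $S(t)=\ell$. It suffices to follow $z>0$, because the final form is positive almost surely. We write $[c]_a^b=\min\{\max\{c,a\},b\}$.

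\subsection{Removing negative eigenvalues}
\label{sec:step1}

If $\lambda_N\geq0$, this step is skipped. Otherwise consider
\begin{equation}
\label{eq:step1}
X=\sum_q[\lambda_q]_a^b\,[G_q+K_q(w_q)],\qquad \lambda_N\leq a\leq0<b\leq\lambda_1 .
\end{equation}
By Eq.~(\ref{eq:deriv}),
\begin{equation}
\label{eq:step1d}
\partial_aS=\frac12\sum_{\lambda_q<a}(p_a+w_qp_{aa}),\qquad
\partial_bS=\frac12\sum_{\lambda_q>b}(p_b+w_qp_{bb}).
\end{equation}
For each $a$, one has $S(t)\geq\ell$ at $b=\lambda_1$, and $S(t)\to0$ as $b\to0$. The level curve therefore runs from $(\lambda_N,\lambda_1)$ to a point with $a=0$ and $b>0$.

For $a<0$, split $X=X_+-X_-$ according to the signs of the scales. By (P2), both $X_++bE_1$ and $X_-+|a|E_2$ have log-concave densities. So does their difference, whose density is $p_{ab}$. Four applications of (P3) give
\begin{equation*}
p_a\prec p_{ab},\qquad p_{aa}\prec p_{ab},\qquad p_{ab}\prec p_b,\qquad p_{ab}\prec p_{bb}.
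\end{equation*}
Hence $\partial_aS\prec\partial_bS$, and the deformation is narrowing. We denote the resulting scales again by $\lambda_1\geq\dots\geq\lambda_N\geq0$, with $\lambda_1>0$.

\subsection{Equalizing the gamma terms}
\label{sec:step2}

If $\lambda_{N-1}=\lambda_1$, we set $\lambda=\lambda_1$ and skip this step. Otherwise consider, for $\lambda_{N-1}\leq a\leq b\leq\lambda_1$,
\begin{equation}
X=\sum_{q<N}[\lambda_q]_a^b\,G_q+\lambda_NG_N+\sum_q\min\{\lambda_q,b\}\,K_q(w_q).
\end{equation}
The lower cutoff raises gamma terms but leaves their Poisson partners in place. This removes the term $p_{aa}$ from $\partial_aS$, which is now a positive multiple of $p_a$. The derivative $\partial_bS$ is still given by Eq.~(\ref{eq:step1d}).

On the diagonal $a=b$, $S(t)$ increases strictly from a value below $\ell$ to a value above $\ell$. Let $\lambda$ be the point where it equals $\ell$. For $a\leq\lambda$, one has $S(t)\leq\ell$ at $b=\lambda$ and $S(t)\geq\ell$ at $b=\lambda_1$. Thus the level curve joins $(\lambda_{N-1},\lambda_1)$ to $(\lambda,\lambda)$. All scales lie in $[0,b]$, so (P2) and (P3) give
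\begin{equation}
\label{eq:step2}
p_a\prec p_b\prec p_{bb}\qquad(a<b),
\end{equation}
and the deformation is narrowing. With $\mu_q=\min\{\lambda_q,\lambda\}$, we arrive at
\begin{equation*}
X=\lambda\sum_{q<N}G_q+\mu_NG_N+\sum_q\mu_qK_q(w_q).
\end{equation*}

\subsection{Collecting the drift}
\label{sec:step3}

Let $\bar\mu$ be the largest $\mu_q$ with $w_q>0$. If $\bar\mu=\mu_N$, then $X$ already has the law (\ref{eq:chiab}), and the step is skipped. Otherwise consider, for $\mu_N\leq a\leq\bar\mu$ and $0\leq\tau\leq1$,
\begin{equation}
X=\lambda\sum_{q<N}G_q+a\bigl[G_N+K\bigl((1-\tau)\gamma\bigr)\bigr]+\sum_q\max\{\mu_q,a\}\,K_q(\tau w_q).
\end{equation}
We start from $(a,\tau)=(\mu_N,1)$. If $W\geq0$ is the total weight at scale $a$, Eq.~(\ref{eq:deriv}) gives
\begin{equation}
\label{eq:step3d}
\partial_aS=\frac12(p_a+Wp_{aa}),\qquad
\partial_\tau S=\frac12\sum_{\mu_q>a}w_q(\mu_q-a)\,p_{a\mu_q}.
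\end{equation}
For each $\tau$, one has $S(t)\leq\ell$ at $a=\mu_N$. At $a=\bar\mu$, the law does not depend on $\tau$, and $S(t)>\ell$. The level curve therefore reaches $\tau=0$ and stays in the region $a<\bar\mu$, where $\partial_\tau S>0$.

Each density $p_{a\mu_q}$ in Eq.~(\ref{eq:step3d}) is log-concave. For $N\geq3$, the term $\lambda(G_1+G_2)$ is an exponential variable of the largest scale, so that $p$ itself is log-concave by (P2). For $N=2$, the only scale above $a$ is $\mu_1=\lambda$, and (P2) applies to $p_{\mu_1}$. By (P3), $p_a\prec p_{a\mu_q}$ and $p_{aa}\prec p_{a\mu_q}$. Hence $\partial_aS\prec\partial_\tau S$, and the deformation is narrowing. At $\tau=0$ we obtain the law of a true quadratic form, $\chi_{a,\lambda}$, with $0\leq a\leq\lambda$.

\subsection{Adjusting the two eigenvalues}
\label{sec:step4}

For the law (\ref{eq:chiab}) with $0<a\leq b$, put $\rho=a/b$ and
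\begin{equation}
\label{eq:R}
R(z)=(N-1)\,\frac{a\,\partial_aS}{b\,\partial_bS}=\rho\,\frac{p_a+\gamma p_{aa}}{p_b}.
\end{equation}
We need two other expressions for $R$.

First, multiply the identity $\rho u_a=u_b[1-(1-\rho)u_a]$ by $(1+\gamma u_a)\Phi$ and invert the transform. This gives
\begin{equation}
\label{eq:R1}
R-1=hB,\qquad h=\frac{p_{ab}}{p_b},\qquad B=\gamma-1+\rho-\gamma(1-\rho)\frac{p_{aab}}{p_{ab}}.
\end{equation}
By (P2) and (P3), $p_b\prec p_{ab}\prec p_{aab}$. Thus $h$ is positive and strictly increasing, and $B$ is nonincreasing. Two facts follow.

(a) If $R(t)\geq1$, then $R(z)\geq1$ for $0<z<t$.

(b) If $R(t)<1$, then $R(z)-R(t)$ has the sign of $t-z$. Indeed, $B(t)<0$, so that $h(z)B(z)\geq h(z)B(t)>h(t)B(t)$ for $z<t$, and both inequalities are reversed for $z>t$.

Second, write $\chi_{a,b}=\frac a2y_\parallel^2+\frac b2|\y_\perp|^2$, where $y_\parallel=\e^\T\y$. Let $v^2=ay_\parallel^2/(2\chi_{a,b})$ be the share of the first term. Spherical coordinates for the vector $(\sqrt a\,y_\parallel,\sqrt b\,\y_\perp)$ show that, given $\chi_{a,b}=z$, the variable $v\in(0,1)$ has a density proportional to $\omega_z$. Denote this conditional average by $\langle\cdot\rangle_z$. Since $a\,\partial_a\Phi=s\langle v^2\chi_{a,b}\,e^{s\chi_{a,b}}\rangle$, one has $a\,\partial_aS=zp(z)\langle v^2\rangle_z$. Likewise, $b\,\partial_bS=zp(z)\langle1-v^2\rangle_z$. Therefore
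\begin{equation}
R(z)=(N-1)\frac{\langle v^2\rangle_z}{1-\langle v^2\rangle_z},
\end{equation}
and condition (\ref{eq:Ft}) is equivalent to $R(t)\geq1$. We also obtain a third fact.

(c) $R$ depends only on $z/a$ and $\rho$, and it strictly increases with $\rho$ at fixed $z/a$. Indeed, $\partial_\rho\langle v^2\rangle_z$ is $z/a$ times the conditional variance of $v^2$.

By scaling, the level curve $S(t)=\ell$ in $\F$ has exactly one point for each $\rho\in[0,1]$. As $\rho$ grows, $a$ strictly increases and $b$ strictly decreases. Along the curve, $R(t)\to0$ as $\rho\to0$ by Eq.~(\ref{eq:R}) and (P1), while $R(t)>1$ at $\rho=1$ by Eq.~(\ref{eq:R1}). If $R(t)\geq1$ at one point, then $R(t)>1$ at all later points, by (a) and (c), because $t/a$ decreases and $\rho$ increases. So there is a unique $\rho_c\in(0,1)$ such that
\begin{equation}
\label{eq:rhoc}
{\rm sign}\,[R(t)-1]={\rm sign}\,(\rho-\rho_c).
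\end{equation}
The part of the curve that lies in $\F_t$ is the arc $\rho\geq\rho_c$.

If the third step ended with $\rho<\rho_c$, we increase $\rho$ to $\rho_c$. This deformation is narrowing by (b) and Eq.~(\ref{eq:flow}). In all cases we end in $\F_t$.

If the first three steps are skipped, then $\lambda_1=\dots=\lambda_{N-1}\geq\lambda_N\geq0$ and $\A\e=\lambda_N\e$, that is, $\M\in\F$. If the fourth is skipped as well, then $\M\in\F_t$. For $\M\notin\F_t$, at least one narrowing deformation therefore takes place. This proves (i).

\subsection{No further improvement}

Let $\M_{a,b}\in\F_t$, and suppose that a different matrix gives a narrower form. The two forms share the value $S(t)>0$, so the second matrix has a positive eigenvalue. By (i), we may take it to be some $\M_{a',b'}\neq\M_{a,b}$ in $\F_t$. Both matrices then lie on the same arc $\rho\geq\rho_c$.

For $s>0$, the average $\langle e^{s\chi_{a,b}}\rangle$ is finite exactly when $s<1/b$. The inequality for the upper tail thus forces $b'\leq b$, and hence $a'>a$. Along the arc, Eqs.~(\ref{eq:R}) and (\ref{eq:rhoc}) give
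\begin{equation*}
\frac{d}{da}\ln(ab^{N-1})=\frac{1-R(t)}{a}<0\qquad(\rho>\rho_c),
\end{equation*}
so that $a'(b')^{N-1}<ab^{N-1}$. On the other hand, the probability of a small ellipsoid is
\begin{equation*}
\Pr(\chi_{a,b}\leq z)=\frac{e^{-\gamma/2}\,z^{N/2}}{\Gamma(N/2+1)\sqrt{ab^{N-1}}}\,[1+o(1)]\qquad(z\to0).
\end{equation*}
The form $\chi_{a',b'}$ therefore has the heavier lower tail near zero, contrary to Eq.~(\ref{eq:order}). This proves (ii).

\subsection{Fixed mean value}

Let $\kappa_1>0$ and $\M\notin\F$. The construction gives, for each $t>0$, a strictly narrower form with parameters $0<a(t)\leq b(t)\leq\lambda_1$. These parameters are continuous in $t$. Indeed, the endpoint of each of the first three steps, skipped or not, is the unique root of $S(t)=\Pr(\chi>t)$ in one parameter, and $S(t)$ is continuous and strictly increasing in that parameter. The fourth step replaces $\rho$ by $\max\{\rho,\rho_c\}$, and $\rho_c$ is continuous by Eq.~(\ref{eq:rhoc}).

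Suppose that the mean of $\chi_{a(t),b(t)}$ never equals $\kappa_1$. Then it is always larger or always smaller. Below, $S$ refers to the original form.

If it is always larger, take a limit point $(a_0,b_0)$ as $t\to0$, and let $S_0$ refer to $\chi_{a_0,b_0}$. This form has mean at least $\kappa_1$, so that $b_0>0$, and Eq.~(\ref{eq:order}) gives $S_0\leq S$ on $z>0$. Since $S_0(0+)=1$, this inequality holds on the whole line. Comparing the means gives $S_0=S$.

If it is always smaller, take a limit point as $t\to\infty$. Then $S_0\geq S$ everywhere, while the mean is at most $\kappa_1$. Again $S_0=S$.

In both cases, $\chi$ has the law of $\chi_{a_0,b_0}$. The partial fraction expansion
\begin{equation*}
\Phi'/\Phi=\frac12\sum_q\lambda_q\bigl(u_{\lambda_q}+w_qu_{\lambda_q}^2\bigr)
\end{equation*}
shows that the law determines the multiplicity and total weight of each nonzero eigenvalue. Those of the zero eigenvalue follow from $N$ and $\gamma$. Hence the spectrum of $\A$ is $(b_0,\dots,b_0,a_0)$ and $\A\e=a_0\e$. This means $\M\in\F$, a contradiction. The theorem is proved.

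\subsection{Cumulant moments}

Cumulant moments require a separate, elementary argument. Put $\hat\kappa_m=2\kappa_m/(m-1)!$ and, for integers $m>n\geq1$,
\begin{equation*}
\rho_{m,n}=\biggl(\frac{1+n\gamma}{1+m\gamma}\biggr)^{\frac1{m-n}},\qquad D_{m,n}=N-1+(1+n\gamma)\rho_{m,n}^n .
\end{equation*}
{\it If $m$ is even or $\M$ is positive semidefinite, then}
\begin{equation}
\label{eq:cum}
\hat\kappa_m\geq D_{m,n}^{\,1-m/n}\,|\hat\kappa_n|^{m/n},
\end{equation}
{\it with equality for the matrices in $\F$ with $a/b=\rho_{m,n}$.}

To see this, complete $\e_1=\e$ to an orthonormal basis $\e_1,\dots,\e_N$. Expanding $\ln\Phi$ gives
\begin{equation*}
\hat\kappa_m=\sum_q\lambda_q^m(1+mw_q)=(1+m\gamma)\,\e_1^\T\A^m\e_1+\sum_{i\geq2}\e_i^\T\A^m\e_i .
\end{equation*}
Replacing $\lambda_q$ by $|\lambda_q|$ preserves even cumulant moments and does not decrease $|\kappa_n|$, so we may assume that $\A$ is positive semidefinite. Define $a,b\geq0$ by $a^n=\e_1^\T\A^n\e_1$ and $(N-1)b^n=\sum_{i\geq2}\e_i^\T\A^n\e_i$. The matrix $\M_{a,b}$ has the same $\kappa_n$. By Jensen's inequality, $\e_i^\T\A^m\e_i\geq(\e_i^\T\A^n\e_i)^{m/n}$, and so
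\begin{equation*}
\hat\kappa_m\geq(1+m\gamma)a^m+(N-1)b^m
\end{equation*}
for all $m>n$ at once. At fixed $\kappa_n$, the derivative of the right-hand side with respect to $a$ is $ma^{n-1}[(1+m\gamma)a^{m-n}-(1+n\gamma)b^{m-n}]$. The minimum is thus at $a/b=\rho_{m,n}$, where $\hat\kappa_n=D_{m,n}b^n$ and $\hat\kappa_m=D_{m,n}b^m$. This proves Eq.~(\ref{eq:cum}).

The case of $n=1$ and even $m$ is the result of Ref.~\cite{Grebenkov13}. The case $n=2$ gives the sharp bounds
\begin{equation}
\frac{\kappa_4}{\kappa_2^2}\geq\frac{12}{N-1+\frac{(1+2\gamma)^2}{1+4\gamma}},\qquad
\frac{\kappa_3^2}{\kappa_2^3}\geq\frac{8}{N-1+\frac{(1+2\gamma)^3}{(1+3\gamma)^2}},
\end{equation}
the first for all nonzero forms and the second for positive semidefinite ones.

\subsection{Drift of unknown direction}

Suppose that $\gamma$ is known, but that $\x^0$ is only known to lie in a subspace $V$ of dimension $k<N$. Let ${\bf P}$ be the orthogonal projector onto $\C^{-1/2}V$, and set
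\begin{equation}
\label{eq:MV}
\M^V_{a,b}=\C^{-1/2}\,[\,b(\I-{\bf P})+a{\bf P}\,]\,\C^{-1/2},\qquad0\leq a\leq b .
\end{equation}
The law of this form does not depend on the direction of $\x^0$ in $V$.

{\it For every $\M$ with a positive eigenvalue, there is a direction of $\x^0$ in $V$ such that, for each $t>0$, some matrix (\ref{eq:MV}) gives a narrower form around $t$.}

Put $r=N-k$. Choosing $\e\in\C^{-1/2}V$ orthogonal to the last $k-1$ eigenvectors of $\A$ makes $w_q=0$ for $q>r+1$. Apply the step of Sec.~\ref{sec:step1}. Then use the cutoffs of Eq.~(\ref{eq:step1}) again, now with $a$ rising from $\lambda_N\geq0$ until $a=b$ or $a=\lambda_{r+1}$. The level curve exists as in Sec.~\ref{sec:step2}. The raised terms have zero weight, so $\partial_aS$ is a multiple of $p_a$, and the deformation is narrowing by Eq.~(\ref{eq:step2}).

If $a=b$, we are done. Otherwise the $k$ lowest scales coincide. The steps of Secs.~\ref{sec:step2} and \ref{sec:step3} then apply with $r$ upper gamma terms instead of $N-1$, and with $G_{r+1}+\dots+G_N$ in place of $G_N$. In Eq.~(\ref{eq:step3d}), $p_a$ acquires a factor $k$, and the two cases for log-concavity become $r\geq2$ and $r=1$. The final law is that of a matrix (\ref{eq:MV}), as claimed.

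Consequently, the matrices (\ref{eq:MV}) suffice for minimizing the worst-case risk $\sup_{\x^0}\langle L(\chi)\rangle$, for any loss $L\geq0$ that is nonincreasing up to $t$ and nondecreasing from $t$ on. Indeed, the nonempty sublevel sets of $L$ are intervals containing $t$, and a form $\chi\leq0$ is no better than the choice $a=b=0$.

\section{Tolerance intervals and standard estimators}

As an application, let $0<z_1<z_2<\infty$, and maximize $\Pr(z_1\leq\chi\leq z_2)$ over all symmetric matrices. By part (i), the supremum can be taken over $\F$. It is attained, since the probability vanishes uniformly in $\rho$ as $b\to0$ or $b\to\infty$. By strictness, with $t=z_2$, every maximizer belongs to $\F_{z_2}$. A non-convex problem in $N(N+1)/2$ variables is thus reduced exactly to two variables and the explicit law (\ref{eq:chiab}).

For Brownian motion started at $x_0=0$, with drift $\mu$ and variance $\sigma^2$ per step, one has $\gamma=N\mu^2/\sigma^2$ and
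\begin{equation}
\chi_{a,b}=\frac{b}{2\sigma^2}\sum_{j=1}^N\Bigl(x_j-x_{j-1}-\frac{x_N}{N}\Bigr)^2+\frac{a}{2N\sigma^2}\,x_N^2 .
\end{equation}
For every tolerance, the best form therefore combines the sample variance of the increments with the squared end-to-end displacement.

The sub-optimal matrix of Ref.~\cite{Grebenkov13}, a positive multiple of $\C^{-1}$, belongs to every $\F_t$ and so cannot be improved uniformly. Nevertheless, it is never the best for a given interval. Stationarity of $S(z_1)-S(z_2)$ in $a$ and $b$ requires $R(z_1)=R(z_2)$, whereas $R=1+\gamma h$ is strictly increasing at $a=b$.

The usual TA MSD and TA VACF are built from differences of $x_1,\dots,x_N$, so their matrices annihilate the constant vector. They have a positive eigenvalue, as a linear trajectory shows. Since all matrices in $\F_t$ are positive definite, both estimators can be strictly narrowed around every target. This holds for every lag time and every process considered here, including fractional Brownian motion with drift and noise.

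\section*{Conclusion}

We determined all quadratic forms of a non-centered Gaussian vector whose distribution cannot be narrowed around a positive target. They are the positive definite matrices (\ref{eq:Mab}) with $a\leq b$ that satisfy Eq.~(\ref{eq:Ft}). This condition has a simple meaning: given $\chi=t$, the mode along the drift must contribute on average at least the share $1/N$. The structure found in Ref.~\cite{Grebenkov13} for one cumulant moment therefore persists for every loss that grows away from the target, convex or not.

As in Ref.~\cite{Grebenkov13}, the covariance matrix and $\gamma$ must be known, although the direction of the drift need not be. At fixed mean, the crossing point in part (iii) depends on the original form and is not prescribed. We have thus not settled the maximization of $\Pr(|\chi-\kappa_1|\leq\varepsilon)$ at fixed mean $\kappa_1$. The analogous problem at a fixed positive median is reduced to $\F$ by part (i).

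\appendix

\section{Derivatives and ratios of densities}
\label{sec:analytic}

We first prove (P1). Let $\Lambda$ bound the absolute values of all scales and all entries of $J$, and put $s_0=1/(2\Lambda)$. In the sectors $\pi/4\leq|\arg(s-s_0)|\leq\pi/2$, one has $|u_c(s)|\leq2\sqrt2$ for $|c|\leq\Lambda$. Since some $\nu_i>0$, the generating function $\Phi$ of $X$ is $O(|s|^{-1/2})$ there. For $z>0$, the inversion contour ${\rm Re}\,s=s_0$ can therefore be bent onto the contour $\Gamma$ formed by the rays $\arg(s-s_0)=\pm\pi/4$:
\begin{equation}
\label{eq:inv}
S(z)=\int_\Gamma\frac{ds}{2\pi i}\,\frac{e^{-sz}}{s}\,\Phi(s),\qquad
p_J(z)=\int_\Gamma\frac{ds}{2\pi i}\,e^{-sz}\,\Phi(s)\prod_{c\in J}u_c(s).
\end{equation}
The second formula follows by differentiating the first, written for $X+\sum_ic_iE_i$. The factor $e^{-sz}$ decays exponentially on $\Gamma$, also for complex $z$ near a positive point. This gives analyticity and permits differentiation under the integral. Equation (\ref{eq:deriv}) follows from $\partial_cu_c=su_c^2$ and $u_b-u_a=s(b-a)u_au_b$. Finally, $p_J(z)>0$ because $\nu_iG_i$ has a positive continuous density on $z>0$, while the sum of the other terms has $0$ in its support.

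We now prove (P3). Since $(1-cs)u_c=1$, Eq.~(\ref{eq:inv}) gives $p_J=p_{Jc}+c\,p_{Jc}'$. With $\theta=p_{Jab}'/p_{Jab}$, we obtain
\begin{equation*}
\frac{p_{Ja}}{p_{Jb}}=\frac{1+b\theta}{1+a\theta},\qquad1+a\theta>0 .
\end{equation*}
The right-hand side strictly increases with $\theta$. The function $\theta(z)$ is analytic and nonincreasing on $z>0$, so it is strictly decreasing or constant. It remains to exclude a constant.

If $\theta$ were constant, $p_{Jab}$ would be exponential on $z>0$. Its generating function $\Phi\prod_{c\in Jab}u_c$ would then continue to ${\rm Re}\,s>0$ with one simple pole and no other singularity. Let $c>0$ be an entry of $Jab$, and approach the points $1/\nu_i$ and $1/c$ vertically from above, at distance $\varepsilon$. A factor $u$ that diverges on this approach is purely imaginary, so the exponential factors in $\Phi$ stay bounded away from zero. The generating function thus grows at least as $\varepsilon^{-1/2}$ at the first point and as $\varepsilon^{-1}$ at the second, or as $\varepsilon^{-3/2}$ if the points coincide. Either case is a contradiction.

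\section{Log-concavity}
\label{sec:logconcave}

We use Pr\'ekopa's theorem \cite{Prekopa73}: integrating a log-concave function on a Euclidean space over some of its variables gives a log-concave function of the others. In particular, convolution preserves log-concavity, which is the second assertion of (P2).

We first show that a sum (\ref{eq:X}) with nonnegative scales has a log-concave \emph{distribution function}; for centered sums, see also Ref.~\cite{Mukerjee13}. The distribution function of $G$ is concave on $z>0$, hence log-concave. For $K(w)$ with $w>0$, let $\pi_k$ be the Poisson probabilities of mean $w/2$ and $\Pi_k=\pi_0+\dots+\pi_k$. On $z>0$, the distribution function satisfies
\begin{equation*}
F(z)=e^{-z}\sum_{k\geq0}\Pi_k\frac{z^k}{k!},\qquad F'(z)=e^{-z}\sum_{k\geq0}\pi_{k+1}\frac{z^k}{k!}.
\end{equation*}
The ratio
\begin{equation*}
\frac{\Pi_k}{\pi_{k+1}}=\sum_{j=1}^{k+1}\frac{(k+1)!}{(k+1-j)!}\Bigl(\frac2w\Bigr)^j
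\end{equation*}
increases with $k$. So $F'/F$ is the average of the decreasing sequence $\pi_{k+1}/\Pi_k$ with weights proportional to $\Pi_kz^k/k!$. Its derivative with respect to $\ln z$ is the covariance of this sequence with $k$, which is nonpositive. Hence $F$ is log-concave.

Log-concavity of distribution functions is preserved under independent sums. This is the mirror image of a classical result on increasing hazard rates \cite{Barlow63}, and we include a proof. If $F_i$ is log-concave, the function $\psi_i(\eta)=\inf\{z:F_i(z)\geq e^{-\eta}\}$ is convex on $\eta>0$, since its epigraph is given by $\eta\geq-\ln F_i(z)$. Moreover, $\psi_i(E_i)$ has distribution function $F_i$. The distribution function of the sum is the integral of $e^{-\sum_i\eta_i}$ over the region $\sum_i\psi_i(\eta_i)\leq z$. This region is convex jointly in the $\eta_i$ and $z$, so Pr\'ekopa's theorem applies.

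Finally, let all scales of $X$ lie in $[0,b]$. Then
\begin{equation}
\label{eq:pb}
p_b(z)=\frac{e^{-z/b}}{b}\,\bigl\langle e^{X/b}\,{\bf 1}_{X\leq z}\bigr\rangle .
\end{equation}
For $b'>b$, reweighting the law of $X$ by $e^{X/b'}$ gives another sum (\ref{eq:X}) with nonnegative scales, because $u_c(s+1/b')=\beta u_{\beta c}(s)$ with $\beta=(1-c/b')^{-1}>0$. Therefore $\langle e^{X/b'}{\bf 1}_{X\leq z}\rangle$ is log-concave in $z$. So is its pointwise limit as $b'\downarrow b$, and Eq.~(\ref{eq:pb}) proves (P2).

\end{document}
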